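# Exact Local Stability of the Pooled M-step in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Summary:** The fast group-penalized EM (FGEM) algorithm for mixed linear regression replaces the weighted covariance matrices in the M-step by a single pooled covariance. The true parameter remains a fixed point of the population iteration, and we ask when this fixed point is stable. For two components, Gaussian predictors and known noise variance, we answer the question at every mixing weight and signal-to-noise ratio. The difference between the two signal variances must lie in an interval, which we characterize. When the squared signal-to-noise ratio exceeds 1/2, the truth is stable for all mixing weights if and only if the two signal variances are equal. The constant 1/2 cannot be lowered. The same interval governs the penalized algorithm in high dimensions, for fixed sparsity, an irrepresentable design, and initial values near the truth with the correct support. Outside the interval, almost every such initial value is driven away. Hence the signal-to-noise condition in the published guarantee for FGEM cannot be independent of the size of the coefficients. Applying the pooled step to residuals restores population stability for any number of components.

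**Key words:** Chebyshev system; EM algorithm; Finite mixture model; Group lasso; Local convergence.

## 1. Introduction

In mixed linear regression (MLR), a latent label decides which of several linear models generates the response. The standard fitting method is the EM algorithm (Dempster et al., 1977), whose M-step solves one weighted least squares problem per component. Wang, Zhang and Mai (2024) added a group lasso penalty and analyzed the resulting algorithm in high dimensions. Wang, Deng, Mai and Zhang (2024), henceforth WDMZ, noted that all the weighted covariance matrices estimate the same matrix when the label is independent of the predictor. Their FGEM algorithm uses the pooled covariance instead, and is much faster. Pooling sacrifices the monotonicity of EM, but it keeps the truth as a population fixed point. Their convergence theorem for two components asks for a good initial value and a large signal-to-noise ratio.

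A fixed point need not attract the iterates. For EM the issue does not arise, since its Jacobian at the truth is the fraction of missing information. Rare components slow EM down (Naim and Gildea, 2012) but do not destabilize it. This protection is lost when the M-step is replaced by another unbiased estimating equation, as in Elashoff and Ryan (2004). The most detailed analyses of EM for MLR impose $\beta_2=-\beta_1$ (Balakrishnan et al., 2017; Kwon et al., 2019, 2021; Luo and Hashemi, 2025, 2026). Under that constraint the exact M-step already uses the pooled covariance, so these results do not tell us what pooling costs. Kwon and Caramanis (2020) allow general coefficients but keep the weighted covariances. As far as we know, the theorem of WDMZ is the only convergence result for the unconstrained pooled iteration.

In this paper, we determine when the pooled iteration is locally stable for two components with Gaussian predictors and known noise variance. The answer involves a quantity that plays no role for EM, namely the difference between the variances of $\beta_1^TX$ and $\beta_2^TX$. Equal variances always give stability. For unequal mixing weights, a large enough difference always gives instability. Above an exact signal-to-noise threshold, an arbitrarily small difference gives instability if the stronger component is rare enough. We carry the dichotomy over to the penalized sample algorithm, and we show that a small change to the M-step removes the instability.

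Section 2 describes the pooled step and its correction. Section 3 states the results, Section 4 applies them to examples, and Section 5 lists what remains open. Complete proofs follow in the Supplementary Materials.

## 2. Method

### 2.1 *The model and the pooled M-step*

We observe $n$ independent copies of $(X,Y)$, where

$$Y=\beta_W^TX+\epsilon,\qquad X\sim N(0,\Sigma),\qquad \epsilon\sim N(0,1),\qquad \Pr(W=k)=\omega_k>0. \tag{1}$$

Here $X\in\mathbb R^p$, $\epsilon$ and $W\in\{1,\dots,K\}$ are independent, $\Sigma$ is positive definite, and $\beta_1,\dots,\beta_K$ are distinct. The noise variance is known and has been scaled to one. Let $\theta$ collect the weights and coefficients, and let $\theta^*$ be its true value.

The E-step computes posterior probabilities $\eta_k\propto\omega_k\exp\{-(Y-\beta_k^TX)^2/2\}$. FGEM then averages these to update the weights, and updates the coefficients by minimizing

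$$\sum_{k=1}^K\big(\beta_k^T\widehat\Sigma\beta_k-2\widehat\rho_k^T\beta_k\big)+\lambda\sum_{j=1}^p\Big(\sum_{k=1}^K\beta_{kj}^2\Big)^{1/2}, \tag{2}$$

where $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$ and $\widehat\rho_k=\sum_i\widehat\eta_{ik}X_iY_i/\sum_i\widehat\eta_{ik}$. The population version without penalty is the map

$$\omega_k^+=\mathrm E(\eta_k),\qquad \beta_k^+=(\omega_k^+\Sigma)^{-1}\mathrm E(\eta_kXY). \tag{3}$$

It fixes $\theta^*$. We call $\theta^*$ *stable* if the Jacobian of (3) at $\theta^*$ has spectral radius below one, and *unstable* if the spectral radius exceeds one.

### 2.2 *Dependence on the origin*

The coefficient update in (3) can be written as

$$\beta_k^+=\beta_k+(\omega_k^+\Sigma)^{-1}\Big[\mathrm E\{\eta_kX(Y-\beta_k^TX)\}+\mathrm E\{\eta_k(XX^T-\Sigma)\}\,\beta_k\Big]. \tag{4}$$

The first expectation is the likelihood score. The second vanishes at $\theta^*$ by independence, but its derivative does not, and it is multiplied by $\beta_k$. Adding a common vector to all the coefficients leaves the likelihood surface unchanged up to translation, yet it changes this multiplier. The stability of FGEM can therefore depend on where the coefficients lie relative to the origin.

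### 2.3 *Pooling the residuals*

Algorithm 1 drops the second term in (4). It solves the same problem (2) with a different linear term, so the fast solver of WDMZ applies unchanged. The idea is not new in itself: without the penalty, this is a preconditioned gradient EM step of the kind used by Titterington (1984) and Balakrishnan et al. (2017).

> **Algorithm 1** (FGEM with pooled residuals). For $t=0,1,\dots$:
>
> 1. Compute $\widehat\eta_{ik}$ at $\widehat\theta^{(t)}$, and set $\widehat\omega_k^{(t+1)}=n^{-1}\sum_i\widehat\eta_{ik}$.
> 2. Set $\widehat\rho_k=\widehat\Sigma\widehat\beta_k^{(t)}+\sum_i\widehat\eta_{ik}X_i(Y_i-X_i^T\widehat\beta_k^{(t)})/\sum_i\widehat\eta_{ik}$.
> 3. Obtain $\widehat\beta^{(t+1)}$ by minimizing (2).

## 3. Theory

Assume $p\ge2$ and write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. For $K=2$, let $\omega=\omega_1^*$ and

$$\Delta=\|\beta_1^*-\beta_2^*\|_\Sigma,\qquad \chi=\frac{\|\beta_1^*\|_\Sigma^2-\|\beta_2^*\|_\Sigma^2}{2\Delta}.$$

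Thus $\Delta$ is the signal-to-noise ratio, and $\chi$ is the coordinate of the midpoint of the two coefficient vectors along their difference. For a given $\Delta$, every real value of $\chi$ is possible. We write $\mathsf K_j$ for the modified Bessel functions of the second kind, and $a\sim a'$ when $a/a'\to1$.

**Theorem 1.** *Consider model (1) with $K=2$. For every $\omega\in(0,1)$ and $\Delta>0$, there are $\chi_-<0<\chi_+$, depending only on $(\omega,\Delta)$, such that $\theta^*$ is stable if $\chi_-<\chi<\chi_+$ and unstable if $\chi<\chi_-$ or $\chi>\chi_+$. Both endpoints are infinite if $\omega=1/2$, and both are finite otherwise.*

The interval is the solution set of the inequalities (S.8), which are linear in $\chi$ with explicit Gaussian integrals as coefficients. The main difficulty is to show that it always contains zero, because no likelihood argument is available for (3). The next result locates the endpoints.

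**Theorem 2.** *In the setting of Theorem 1, the following hold.*

*(a) Fix $\omega\neq1/2$ and let $b=4\omega(1-\omega)$. As $\Delta\to\infty$,*

$$\chi_\pm\sim\pm\frac{\Delta^2}{4\gamma},\qquad \gamma=\frac{4b|1-2\omega|}{\pi}\int_0^\infty\frac{x\mathsf K_1(x)\sinh^2x\,\cosh x}{(1+b\sinh^2x)^2}\,dx.$$

*(b) Fix $\Delta^2>1/2$ and let $\xi=\{(1+4/\Delta^2)^{1/2}-1\}/2\in(0,1)$. As $\omega\to0$,*

$$\chi_-\to-\sqrt{1+\Delta^2/4},\qquad \chi_+\sim\frac{\pi^2\xi(\Delta^2+4)}{2\Delta\sin^2(\pi\xi)}\cdot\frac1{\log(1/\omega)}.$$

*(c) Fix $\Delta^2<1/2$. Then $\chi_-$ and $\chi_+$ are bounded away from zero, uniformly over $\omega\in(0,1)$.*

By part (a), at a fixed unequal weight the separation must grow like the square root of $|\chi|$. Parts (b) and (c) show a phase transition at $\Delta^2=1/2$. It is the larger separation that makes pooling sensitive to a rare component.

**Corollary 1.** *(a) If $K=2$ and $\Delta^2>1/2$, then $\theta^*$ is stable for every $\omega\in(0,1)$ if and only if $\|\beta_1^*\|_\Sigma=\|\beta_2^*\|_\Sigma$.*

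*(b) For any $K\ge2$, suppose that some pair satisfies $\|\beta_j^*-\beta_k^*\|_\Sigma^2>1/2$ and $\|\beta_j^*\|_\Sigma\ne\|\beta_k^*\|_\Sigma$. Then $\theta^*$ is unstable for a nonempty open set of mixing weights.*

We next consider the sample algorithm with $K=2$, reusing the same data at every iteration and allowing $p$ to grow with $n$. Let $\mathcal S$ be the union of the supports of $\beta_1^*$ and $\beta_2^*$.

- (C1) The size $s=|\mathcal S|\ge2$, the weight $\omega$, the matrix $\Sigma_{\mathcal{SS}}$ and the coefficients on $\mathcal S$ do not depend on $n$.
- (C2) The variances $\Sigma_{jj}$ are bounded, and $\max_{j\notin\mathcal S}\|\Sigma_{\mathcal{SS}}^{-1}\Sigma_{\mathcal Sj}\|_1\le1-\vartheta$ for a constant $\vartheta>0$.
- (C3) The penalties are deterministic and satisfy $C_\lambda\{\log(p\vee n)/n\}^{1/2}\le\lambda^{(t)}\le\bar\lambda_n$, where $C_\lambda$ is a sufficiently large constant and $\bar\lambda_n\to0$.

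Condition (C1) keeps $(\omega,\Delta,\chi)$ fixed, and (C2) is the usual irrepresentable condition. Condition (C3) permits $\log p=o(n)$. It covers a constant penalty, and also the schedule (13) of WDMZ under their sample size condition when it starts from a deterministic value tending to zero.

**Theorem 3.** *Assume (C1)–(C3). In each case below there is a fixed neighborhood $\mathcal N$ of $\theta^*$, within the space of parameters supported on $\mathcal S$, such that the statement holds for FGEM with probability tending to one.*

*(a) Suppose $\chi_-<\chi<\chi_+$. For every $\widehat\theta^{(0)}\in\mathcal N$ and all $t\ge1$, the selected set is exactly $\mathcal S$ and*

$$\|\widehat\theta^{(t)}-\theta^*\|_2\le C\big(\kappa^t\|\widehat\theta^{(0)}-\theta^*\|_2+\bar\lambda_n\big),$$

*where $C$ and $\kappa<1$ do not depend on $n$.*

*(b) Suppose $\chi<\chi_-$ or $\chi>\chi_+$. For Lebesgue-almost every $\widehat\theta^{(0)}\in\mathcal N$,*

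$$\sup_t\max_k\|\widehat\beta_k^{(t)}-\beta_k^*\|_2>c,$$

*where $c>0$ does not depend on $n$.*

Part (a) needs no lower bound on $\Delta$, although its other conditions are stronger than those of WDMZ. Part (b) bears on their Theorem 1, read as a statement about the whole sequence of iterates. That theorem assumes $\|\beta_k^*\|_2\le M_b$ and $\Delta>C_1$, where $C_1$ depends only on a bound for the weights.

Take $\Sigma=I$, $\omega=1/3$, any $\Delta>C_1$, and collinear coefficients with $\chi>\chi_+$. Draw the initial value, independently of the data, from a density on a shrinking neighborhood of $\theta^*$ in $\mathcal N$. Their bound is then $o(1)$ uniformly in $t$, whereas part (b) gives an error above $c$. So $C_1$ must also depend on $M_b$. By Theorem 2(a), it must grow at least like $M_b^{1/2}$.

**Proposition 1.** *Under model (1) with any $K$, the population version of Algorithm 1 without penalty has the same Jacobian at $\theta^*$ as EM, and its spectral radius is below one. For $K=2$ and under (C1)–(C3), the conclusion of Theorem 3(a) holds for Algorithm 1 at every value of $\chi$.*

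## 4. Examples

These examples follow from the theorems and involve no simulation.

*Responders and non-responders.* Suppose that the predictors have no effect in one of two groups, and that $\Delta^2>1/2$. If the responders are the rare group, then $\beta_2^*=0$ and $\chi=\Delta/2$. By Theorem 2(b), the truth is unstable at all sufficiently small prevalences. If the non-responders are the rare group, then $\chi=-\Delta/2$, and the truth is stable at all sufficiently small prevalences.

*Centering is not a remedy.* One might first subtract the population least squares fit from $Y$. This gives $\chi=(1-2\omega)\Delta/2$, which is again unstable for $\Delta^2>1/2$ and small $\omega$. For three collinear coefficient vectors with pairwise squared separations above $1/2$, no origin is equidistant from all three. By Corollary 1(b), no shift of the origin then works for all weights.

*The designs of WDMZ.* Their two-component designs M1–M3 and M5 all have $\omega=1/2$. This is the only weight at which the stability interval is the whole line, so our results agree with the good performance reported for those designs.

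## 5. Discussion

Independence between the label and the predictor makes the pooled M-step unbiased. Whether the step is also stable depends on the origin of the coefficient space, and Algorithm 1 removes this dependence at the population level.

Our results are local, and they assume Gaussian predictors and a known noise variance. We do not describe where the iterates go after leaving an unstable truth. The implementation of WDMZ stops when the likelihood falls, which may halt the escape in Theorem 3(b); that rule is not analyzed here. We also leave open the boundary case $\Delta^2=1/2$, and whether equal norms suffice for stability when $K\ge3$.

## Supplementary Materials

### S.1 *Linearization*

Sections S.1–S.3 take $K=2$ except in the proof of Corollary 1(b). The map (3) commutes with linear changes of the predictor, so we set $\Sigma=I$ in these sections. We drop the stars and write $\eta=\eta_1$ at the true parameter. Put

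$$\alpha=\Delta/2,\quad \tau=\sqrt{1+\alpha^2},\quad r=\alpha/\tau,\quad \nu=1-2\omega,\quad w=\omega(1-\omega),\quad b=4w=1-\nu^2.$$

Let $\mu=(\beta_1+\beta_2)/2$ and $\delta=\beta_1-\beta_2=2\alpha u$, so that $u$ is a unit vector and $\chi=u^T\mu$. Define

$$U=u^TX,\quad R=Y-\mu^TX,\quad Q=UR,\quad (Z_1,Z_2)=(\tau U,R),\quad P=Z_1Z_2.$$

The logit of $\eta$ is $L=2rP+\log\{\omega/(1-\omega)\}$, and $rP=\alpha Q$.

Let $\mathrm E_+$ and $\mathrm E_-$ denote expectation given $W=1$ and $W=2$. Under them $R=\pm\alpha U+\epsilon$. Define the finite measure $\Pi[f]=w^{-1}\mathrm E\{\eta(1-\eta)f\}$. Relative to the standard bivariate normal law, the density of $(Z_1,Z_2)$ is $\tau^{-1}e^{\pm rP}$ under $\mathrm E_\pm$. Under $\Pi$ it is

$$\tau^{-1}G(rP),\qquad G(x)=\frac1{\cosh x-\nu\sinh x}=\frac{\cosh x+\nu\sinh x}{1+b\sinh^2x}. \tag{S.1}$$

Under each of these measures, the part $X_\perp$ of $X$ orthogonal to $u$ is standard normal and independent of $(U,R)$.

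**Lemma S.1.** *Let $A=1+b\alpha^2U^2$, $T=Q-\nu\alpha U^2$ and $F=Q-\nu\alpha+\chi(U^2-1)$. The eigenvalues of the Jacobian of (3) at the truth are zero ($p$ times), $J_\perp$ ($p-1$ times), and the eigenvalues of $J$, where*

$$J=\begin{pmatrix}\Pi[A]&\Pi[T]\\ \Pi[FA]&\Pi[FT]\end{pmatrix},\qquad J_\perp=\Pi[(R-\nu\alpha U)R]+\chi\,\Pi[T].$$

*Proof.* Use the coordinates $(\bar\beta,\omega,\delta)$, where $\bar\beta=\omega\beta_1+(1-\omega)\beta_2$. The update $\bar\beta^+=\mathrm E(XY)$ is constant, which gives the $p$ zero eigenvalues. So we may hold $\bar\beta$ at its true value. Then $\mu=\bar\beta+\nu\delta/2$ and

$$\omega^+(1-\omega^+)\,\delta^+=\mathrm E(\eta XY)-\omega^+\bar\beta.$$

A perturbation $(\dot\omega,\dot\delta)$ changes the logit by $\dot L=A\dot\omega/w+(R-\nu\alpha U)X^T\dot\delta$. Differentiating the updates gives

$$\dot\omega^+/w=\Pi[\dot L],\qquad \dot\delta^+=\Pi\big[\dot L\{XR-\nu\alpha u+(XX^T-I)\mu\}\big].$$

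If $\dot\delta$ is parallel to $u$, integrating out $X_\perp$ replaces the braces by $Fu$. The Jacobian therefore preserves this plane, and acts on $(\dot\omega/w,u^T\dot\delta)$ as $J$. If $\dot\omega=0$ and $\dot\delta\perp u$, the part of $\dot\delta^+$ orthogonal to $u$ is $\Pi[(R-\nu\alpha U)(R+\chi U)]\dot\delta=J_\perp\dot\delta$. The Jacobian is thus block triangular. ∎

We need some facts about products of normal variables. Put $\varsigma=\mathsf K_0/\mathsf K_1$, $g(x)=|x|\mathsf K_1(|x|)$ and $m(x)=|x|/\varsigma(|x|)$. Then $g(0)=1$ and $g'(x)=-x\mathsf K_0(|x|)$. The formula

$$\int_0^\infty y^{j-1}e^{-y/2-x^2/(2y)}\,dy=2|x|^j\mathsf K_j(|x|)$$

shows that $P$ has density $\mathsf K_0(|x|)/\pi$ under the standard normal law, and that

$$\mathrm E(Z_1^2\mid P)=\mathrm E(Z_2^2\mid P)=m(P),\qquad \mathrm E(Z_1^4\mid P)=P^2+2m(P). \tag{S.2}$$

These conditional moments are unchanged by any tilt that depends only on $P$.

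The ratio $1/\varsigma(x)$ is the mean of $\cosh y$ under the density proportional to $e^{-x\cosh y}$. Hence $\varsigma$ is increasing and below one. Since $\varsigma'=\varsigma^2-1+\varsigma/x\ge0$, we get $1/\varsigma\le1+1/x$. Together with the standard large-argument expansions of $\mathsf K_0$ and $\mathsf K_1$, this gives

$$|x|\le m(x)\le|x|+1,\qquad m(x)-|x|\to1/2\quad\text{as }|x|\to\infty. \tag{S.3}$$

### S.2 *Proof of Theorem 1*

**Lemma S.2.** *Let $f$ be a positive function of $U$ with polynomial growth.*

*(i) $\Pi[fT]$ has the sign of $-\nu$, and*

$$\tau^2\Pi[T]=-\frac{4r\nu b}{\pi}\int_0^\infty\frac{g(x)\sinh^2(rx)\cosh(rx)}{\{1+b\sinh^2(rx)\}^2}\,dx. \tag{S.4}$$

*(ii) $\Pi[f\,(R-\nu\alpha U)R]<\Pi[f]$.*

*(iii) $\Pi[AU^2]<\Pi[A]<1$.*

*Proof.* Differentiation gives $G'-\nu G=-bG^2\sinh$ and $G''-G=-2bG^3$. Stein's identity in $R$, conditionally on $U$, then yields

$$\Pi[fT]=-b\alpha\,\Pi[fU^2\sinh(\alpha Q)G(\alpha Q)],$$

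$$\Pi[f(R-\nu\alpha U)R]=\Pi[f\{1-b\alpha Q\sinh(\alpha Q)G(\alpha Q)\}].$$

The second identity proves (ii). The even part of $G^2\sinh$ is $2\nu\sinh^2\cosh/(1+b\sinh^2)^2$, so the first identity and (S.2) prove (i).

For (iii), let $Z\sim N(0,1)$ and $\psi(a)=(1+ba^2)e^{-a^2/2}\mathrm EG(aZ)$. For $U\sim N(0,1)$ we have $\Pi[Af]=\mathrm E\{f(U)\psi(\alpha|U|)\}$. As $\psi(0)=1$, it suffices to show that $\psi$ is strictly decreasing on $(0,\infty)$. Stein's identity gives

$$\psi'(a)=2ab\,e^{-a^2/2}\big\{\mathrm EG(aZ)-(1+ba^2)\mathrm EG(aZ)^3\big\}.$$

This is a case of the formula for the derivative of the minimum mean squared error (Guo et al., 2011). By Jensen's inequality, $\psi'(a)<0$ follows once $\mathrm EG(aZ)\ge(1+ba^2)^{-1/2}$.

Let $\varphi$ be the standard normal density, and substitute $\sinh y=\sqrt b\sinh x$. Since $b\le1$, we have $|x|\le|y|/\sqrt b$. Therefore

$$\mathrm EG(aZ)=\int\frac{\varphi(x/a)\cosh x}{a(1+b\sinh^2x)}\,dx\ge\int\frac{\varphi\{y/(a\sqrt b)\}}{a\sqrt b\,\cosh y}\,dy\ge\mathrm Ee^{-ba^2Z^2/2}=(1+ba^2)^{-1/2}.\qquad∎$$

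Define the even function $B(x)=\int_{|x|}^\infty\sinh(ry)\mathsf K_0(y)\,dy$.

**Lemma S.3.** *The odd function $h(x)=\{B(x)-rg(x)\cosh(rx)\}/\{g(x)\sinh(rx)\}$ is strictly decreasing on $(0,\infty)$.*

*Proof.* Put $M(x)=g(x)\sinh(rx)$. Then $M'=-qM$, where $q(x)=\varsigma(x)-r\coth(rx)$ is increasing. Also put

$$e(x)=\frac{r\coth(rx)-1/x}{x}=\sum_{j\ge1}\frac{2r^2}{r^2x^2+\pi^2j^2}.$$

This function is positive and decreasing, and $(xe)'=x^{-2}-r^2/\sinh^2(rx)>0$.

Integration by parts, using $g'(y)=-y\mathsf K_0(y)$, gives $B=M/x+D$ with $D(x)=\int_x^\infty M(y)e(y)\,dy$. Hence $h=-xe+D/M$ and

$$h'=-(xe)'-e+qD/M.$$

If $q(x)\le0$, this is negative. If $q(x)>0$, then $M(y)\le M(x)\exp\{-q(x)(y-x)\}$ for $y\ge x$. It follows that $qD\le eM$, and again $h'<0$. ∎

The next lemma is a sign-change argument for a Chebyshev system (Karlin and Studden, 1966).

**Lemma S.4.** *If $\chi=0$, then $H=I-J$ is nonsingular.*

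*Proof.* The matrix $J$ depends only on $(\omega,\Delta,\chi)$, so we may take $X=U$ and $Y=R$. The map (3) fixes every $\theta$ when the data are generated from $\theta$. Differentiating this identity shows that $H$ is the derivative of the update with respect to the generating parameter, with the function $\eta$ held fixed.

Perturb the generating parameter in the direction $z=(z_1,z_2)=(\dot\omega/w,\dot\delta)$, keeping $\bar\beta$ fixed. Write $\dot{\mathrm E}$ for the resulting derivative of an expectation. Then

$$Hz=w^{-1}\big(\dot{\mathrm E}[\eta],\ \dot{\mathrm E}[\eta(Q-\nu\alpha)]\big)^T,\qquad \dot{\mathrm E}[Q]=0.$$

The slopes move according to $\omega\dot\beta_1=w(-\alpha z_1+\zeta)$ and $(1-\omega)\dot\beta_2=w(-\alpha z_1-\zeta)$, where $\zeta=z_2+\nu\alpha z_1$.

Let $\phi$ be smooth with bounded derivative. We have

$$(\mathrm E_+-\mathrm E_-)\phi(P)=\frac2{\pi\tau}\int\phi'B.$$

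The derivative of $\mathrm E_\pm\phi(P)$ with respect to the slope is $\tau\mathrm E_\pm\{U^2\phi'(P)\}=(\pi\tau^2)^{-1}\int\phi'e^{\pm rx}g$. Combining these gives $\dot{\mathrm E}[\phi(P)]=2w(\pi\tau)^{-1}\int\phi'\Psi_z$, where

$$\Psi_z(x)=z_1\{B(x)-rg(x)\cosh(rx)\}+\tau^{-1}\zeta\,g(x)\sinh(rx).$$

Regarding $\eta$ as a function of $x=P$, we obtain

$$\int\Psi_z=0,\qquad Hz=\frac2{\pi\tau}\int\frac d{dx}\begin{pmatrix}\eta\\ \eta\,(x/\tau-\nu\alpha)\end{pmatrix}\Psi_z\,dx. \tag{S.5}$$

For $z\neq0$, the function $\Psi_z$ has at most two zeros. If $z_1=0$, its only zero is the origin. If $z_1\neq0$, then $\Psi_z(0)\neq0$, because $B(0)>r\int_0^\infty y\mathsf K_0(y)\,dy=r$. Lemma S.3 then allows at most one zero on each half-line.

Suppose that $Hz=0$ for some $z\ne0$. By (S.5), $\Psi_z$ is orthogonal to the span of $1$, $v=\eta(1-\eta)$ and $\eta+Lv$. We show that this span contains a function that changes sign exactly where $\Psi_z$ does, which is a contradiction.

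Let $f_c=\eta+(L+c)v$. Its derivative in $L$ is $v\{2-(L+c)\tanh(L/2)\}$, which has exactly one zero on each half-line. So $f_c$ falls from $0$ to a negative minimum, rises to a maximum above $1$, and then falls to $1$. The function $v$ is strictly unimodal. Hence every nonzero member of the span has at most two zeros, and if it has two, it changes sign at both.

If $\Psi_z$ has two sign changes, take a nonzero member of the span that vanishes at both. If it has one, at $L=L_1$, take $f_{-L_1}-f_{-L_1}(L_1)$. This has just one zero, because $f_{-L_1}(L_1)\in(0,1)$. If it has none, take the constant function. ∎

*Stability at $\chi=0$.* By Lemma S.2(ii) and (iii), and by (S.2) and (S.3),

$$0<\Pi[m(P)-\nu rP]=J_\perp<\Pi[1]<1. \tag{S.6}$$

Since $F=T+\nu\alpha(U^2-1)$, Lemma S.2(i) and (iii) show that $\Pi[T]$ and $\Pi[FA]$ both have the sign of $-\nu$. So $J$ has real eigenvalues $j_1\ge j_2$.

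At $\nu=0$ we have $J=\mathrm{diag}(\Pi[A],\Pi[Q^2])$. By Lemma S.2, $\Pi[A]<1$ and $\Pi[Q^2]<\Pi[U^2]<1$. The eigenvalue $j_1$ is continuous in $\nu$, and by Lemma S.4 it never equals one. Hence $j_1<1$ for all $\nu\in(-1,1)$.

To bound $j_2$, note that $TQ=(1-r^2)(P^2-\nu rPZ_1^2)$. By (S.3), its conditional mean given $P$ is at least

$$(1-r^2)\{(1-r)P^2-r|P|\}\ge-r^2(1+r)/4>-1/2.$$

Therefore

$$\operatorname{tr}J=\Pi[A]+\Pi[TQ]-\nu\alpha\Pi[T]\ge\Pi[1+TQ]>0, \tag{S.7}$$

and $j_2>-j_1>-1$. This proves stability at $\chi=0$.

*General $\chi$.* By Lemma S.1, stability is equivalent to

$$|J_\perp|<1,\qquad|\operatorname{tr}J|<1+\det J<2. \tag{S.8}$$

The spectral radius is at most one exactly when the weak forms of these inequalities hold. Only the second row of $J$ depends on $\chi$, so $J_\perp$, $\operatorname{tr}J$ and $\det J$ are affine in $\chi$. The strict inequalities hold at zero. They therefore define an open interval containing zero, and the weak inequalities define its closure.

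If $\nu\neq0$, then $J_\perp$ has the nonzero slope $\Pi[T]$, so the interval is bounded. If $\nu=0$, Lemma S.2(i) shows that $J$ is triangular, and that neither its diagonal nor $J_\perp$ depends on $\chi$. ∎

### S.3 *Proofs of Theorem 2 and Corollary 1*

*Part (a).* Put $\chi=y\tau^2$ with $y$ fixed, and let $\tau\to\infty$. Since $G\le b^{-1/2}$, the measure $\Pi$ is dominated by a constant times $\tau^{-1}$ times the standard normal law of $(Z_1,Z_2)$. In these variables,

$$A=1+br^2Z_1^2,\qquad T=(P-\nu rZ_1^2)/\tau,\qquad F=-y\tau^2+O(\tau)(1+|P|+Z_1^2).$$

By (S.4) and dominated convergence, $\tau^2\Pi[T]\to-\gamma'$, where $\gamma'=\operatorname{sign}(\nu)\gamma$. Consequently

$$\Pi[A]=O(\tau^{-1}),\qquad\Pi[FA]=O(\tau),\qquad\Pi[FT]\to y\gamma',\qquad J_\perp\to-y\gamma'.$$

Thus $\det J\to0$ and $\operatorname{tr}J\to y\gamma'$, and the spectral radius tends to $|y|\gamma$. Since $\tau^2\sim\Delta^2/4$, the claim follows from Theorem 1.

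*Part (b).* Let $\Lambda=\log\{(1-\omega)/\omega\}$, so that $P=(L+\Lambda)/(2r)$. Note that $\xi=(1-r)/(2r)$, and that $\Delta^2>1/2$ is equivalent to $\xi<1$. All estimates below are uniform for bounded $\chi$.

We have $\Pi[f]=\mathrm E_+\{(1-\eta)f\}/(1-\omega)$. Put $F_0=Q-\alpha+\chi(U^2-1)$ and $\Gamma=(1,F_0)^T(1,U\epsilon)$. Under $\mathrm E_+$, the variables $A$, $T$ and $F$ differ from $1$, $U\epsilon$ and $F_0$ by $O(\omega)$ times a polynomial in $U$. Also $\mathrm E_+\Gamma=I$ and $\mathrm E_+\{\epsilon(R+\chi U)\}=1$. Hence

$$H=\varpi\,\widetilde{\mathrm E}\,\Gamma+O(\omega),\qquad1-J_\perp=\varpi\,\widetilde{\mathrm E}\{\epsilon(R+\chi U)\}+O(\omega), \tag{S.9}$$

where $\varpi=\mathrm E_+\eta$ and $\widetilde{\mathrm E}f=\mathrm E_+(\eta f)/\varpi$.

Under $\widetilde{\mathrm E}$, the density of $L$ is proportional to

$$\frac{e^{-\xi l}}{1+e^{-l}}\;\Lambda^{1/2}e^x\mathsf K_0(|x|),\qquad x=\frac{l+\Lambda}{2r}.$$

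The factor $\Lambda^{1/2}e^x\mathsf K_0(|x|)$ converges pointwise to $\sqrt{\pi r}$ and is uniformly bounded on $l\ge-\Lambda/2$. The region $l<-\Lambda/2$ contributes an exponentially small amount to every moment. This is because $\xi<1$, and $e^x\mathsf K_0(|x|)$ is bounded apart from an integrable singularity.

So all moments of $L$ converge to those of the density proportional to $e^{-\xi l}/(1+e^{-l})$. Its normalizing constant is $\pi/\sin(\pi\xi)$, so its variance is $\pi^2/\sin^2(\pi\xi)$. In particular,

$$\widetilde{\operatorname{var}}(P)\to V=\frac{\pi^2}{4r^2\sin^2(\pi\xi)}.$$

The same calculation shows that $\varpi$ is of order $\omega^\xi\Lambda^{-1/2}$. The ratio $\omega/\varpi$ is thus smaller than every power of $1/\Lambda$, and the remainders in (S.9) are negligible.

By (S.2) and (S.3), $m(P)-P\to1/2$ in mean square, and $\widetilde{\mathrm E}\operatorname{var}(Z_1^2\mid P)\sim\Lambda/(2r)$. We also have

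$$\tau U\epsilon=P-rZ_1^2,\qquad \tau F_0=P+(\chi/\tau)Z_1^2+\text{constant},$$

$$\epsilon(R+\chi U)=Z_2^2+(\chi/\tau-r)P-r(\chi/\tau)Z_1^2.$$

Finally, $\det\widetilde{\mathrm E}\,\Gamma=\widetilde{\operatorname{cov}}(U\epsilon,F_0)$. Write $d=(1-r)(1+\chi/\tau)$. Conditioning on $P$ gives

$$\begin{aligned}
\tau^2\det H/\varpi^2&=dV-\frac{\chi\Lambda}{2\tau}\{1+o(1)\}+o(1),\\
\operatorname{tr}H/\varpi&=\frac{d\Lambda^2}{4r^2\tau^2}+o(\Lambda^2),\\
(1-J_\perp)/\varpi&=\frac{d\Lambda}{2r}+o(\Lambda).
\end{aligned}$$

Since $H\to0$ and $J_\perp\to1$, the conditions (S.8) reduce to $J_\perp<1$ and $0<\det H<\operatorname{tr}H$. They eventually hold for fixed $\chi\in(-\tau,0)$, and eventually fail for fixed $\chi<-\tau$. For $\chi=y/\Lambda$, they eventually hold if $y<2\tau(1-r)V$ and eventually fail if $y>2\tau(1-r)V$. Substituting $\tau(1-r)=\Delta\xi$ and $r^{-2}=1+4/\Delta^2$ gives the stated limits.

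*Part (c).* Now $3r<1$. For $0\le\omega\le1/2$ we have $|\partial G(rx)/\partial\omega|\le4e^{3r|x|}$, which is integrable against any polynomial times $\mathsf K_0(|x|)$. So $J$ and $J_\perp$ are continuously differentiable up to $\omega=0$, where $J=I$ and $J_\perp=1$. Hence $H/\omega$ and $(1-J_\perp)/\omega$ extend to $\omega=0$, jointly continuously in $(\omega,\chi)$.

At $\chi=0$, the limit of $H/\omega$ is given by (S.5) with $\nu=1$ and with $\eta$ replaced by $e^{2rx}$. The span of $1$, $e^{2rx}$ and $xe^{2rx}$ contains a function with any prescribed set of at most two sign changes. The proof of Lemma S.4 therefore shows that this limit is nonsingular. Its eigenvalues are limits of positive numbers, so they are positive.

By (S.6), $1-J_\perp\ge1-\Pi[1]=\operatorname{var}(\eta)/w$. Fatou's lemma then shows that $(1-J_\perp)/\omega$ also has a positive limit. Thus (S.8) holds for all sufficiently small $\omega>0$ and $|\chi|$. Exchanging the labels handles $\omega$ near one. Theorem 1 and compactness handle the remaining weights. ∎

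*Corollary 1.* Exchanging the labels sends $(\omega,\chi)$ to $(1-\omega,-\chi)$. Part (a) therefore follows from Theorem 1 and Theorem 2(b).

For part (b), label the pair $1,2$ and choose relative weights that make its two-component model unstable. Use the coordinates $(\log\omega_k,\beta_k)$ without the constraint that the weights sum to one. This only adds a zero eigenvalue. The $(j,k)$ block of the Jacobian is

$$\mathrm E\left[(1_{j=k}-\eta_k)\begin{pmatrix}1\\XY-\beta_j\end{pmatrix}\big(1,\ (Y-\beta_k^TX)X^T\big)\ \middle|\ W=j\right].$$

Let $\omega_k\to0$ for all $k\ge3$. By dominated convergence, the Jacobian tends to a block triangular matrix whose leading block is the two-component Jacobian. An eigenvalue of modulus above one therefore persists on an open set of positive weights. ∎

### S.4 *Proofs of Theorem 3 and Proposition 1*

Work in a small closed ball $\mathcal N_0$ around $\theta^*$ in the $(2s+1)$-dimensional space of parameters supported on $\mathcal S$. Let $\mathcal D$ be the Jacobian of (3) for the model with predictor $X_{\mathcal S}$. That model has the same $(\omega,\Delta,\chi)$, so Theorem 1 applies to $\mathcal D$.

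*Step 1: the restricted iteration.* First minimize (2) over coefficients supported on $\mathcal S$. The summands that define the update, and their derivatives in $\theta$, are continuous and dominated by polynomials in $(X_{\mathcal S},Y)$. By the uniform law of large numbers, the unpenalized sample map converges in probability to the population map in $C^1(\mathcal N_0)$. Its error at $\theta^*$ is $O_p(n^{-1/2})$.

The penalized update solves

$$\beta_k+(\lambda/2)\widehat\Sigma_{\mathcal{SS}}^{-1}z_k(\beta)=\widehat\Sigma_{\mathcal{SS}}^{-1}\widehat\rho_{k,\mathcal S},\qquad z_{kj}(\beta)=\beta_{kj}/(\beta_{1j}^2+\beta_{2j}^2)^{1/2}.$$

The function $z$ is smooth near the truth. By the inverse function theorem, the penalty changes the map by $O(\lambda)$ in $C^1$ and keeps every variable in $\mathcal S$ selected.

Fix $\varepsilon>0$ and shrink $\mathcal N_0$ accordingly. With probability tending to one, every restricted step then has the form

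$$\theta\mapsto\theta^*+\mathcal D(\theta-\theta^*)+e_t(\theta),\qquad\|e_t(\theta^*)\|\le C\bar\lambda_n,\qquad\operatorname{Lip}(e_t)\le\varepsilon. \tag{S.10}$$

*Step 2: no other variable enters.* We use the primal–dual witness method (Wainwright, 2009). Problem (2) is a group lasso regression of the pseudo-responses $\widetilde Y_{ik}=\widehat\eta_{ik}Y_i/\widehat\omega_k^{(t+1)}$ on $X_i$.

For $j\notin\mathcal S$, write $X_j=a_j^TX_{\mathcal S}+\widetilde X_j$ with $a_j=\Sigma_{\mathcal{SS}}^{-1}\Sigma_{\mathcal Sj}$. Then $\widetilde X_j$ is independent of $(X_{\mathcal S},Y)$. At the restricted solution, the gradient of the loss for each variable in $\mathcal S$ has norm $\lambda$. The gradient for variable $j$ therefore has norm at most

$$(1-\vartheta)\lambda+2\sum_k\Big|n^{-1}\sum_i\widetilde X_{ij}(\widetilde Y_{ik}-\beta_k^TX_{i\mathcal S})\Big|.$$

Condition on the $(X_{i\mathcal S},Y_i)$. Each average above is a centered Gaussian process indexed by $(\theta,\beta)$ in a bounded set of fixed dimension. With probability tending to one, its standard deviation is $O(n^{-1/2})$, and its canonical metric is $O(n^{-1/2})$ times the Euclidean metric.

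Dudley's bound, Gaussian concentration and a union bound over $j$ (Vershynin, 2018) show that all these suprema are at most $C\{\log(p\vee n)/n\}^{1/2}$, with probability tending to one. By (C3), every gradient outside $\mathcal S$ has norm strictly below $\lambda$. Since $\widehat\Sigma_{\mathcal{SS}}$ is invertible, the restricted solution is the unique minimizer of (2). So (S.10) describes FGEM itself on $\mathcal N_0$.

*Step 3: the stable case.* Choose a norm in which $\|\mathcal D\|<1$, and take $\varepsilon$ with $\kappa=\|\mathcal D\|+\varepsilon<1$. Let $\mathcal N\subset\mathcal N_0$ be a ball around $\theta^*$ in this norm. For large $n$ it is invariant under (S.10), and iterating (S.10) proves (a).

*Step 4: the unstable case.* We use the standard cone argument from stable manifold theory (Shub, 1987). Split the space into $\mathcal D$-invariant subspaces $E^u\oplus E^c$, where $E^u\neq\{0\}$ corresponds to the eigenvalues of modulus above one. Choose norms and constants $1<\varrho_0<\varrho_1$ such that $\|\mathcal Dx\|\ge\varrho_1\|x\|$ on $E^u$ and $\|\mathcal Dx\|\le\varrho_0\|x\|$ on $E^c$. Use the maximum of the two norms, and take $\varepsilon<(\varrho_1-\varrho_0)/2$.

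Suppose that two orbits remain in $\mathcal N_0$, and that their initial difference is a nonzero vector in $E^u$. By (S.10), their difference $x$ always satisfies $\|x^u\|\ge\|x^c\|$, and $\|x^u\|$ grows by a factor of at least $\varrho_1-\varepsilon>1$ at each step. This is impossible. The closed set of initial values whose orbits remain in $\mathcal N_0$ thus meets each translate of $E^u$ at most once. By Fubini's theorem it has measure zero.

It remains to show that the coefficients, and not only the weight, move away. At fixed coefficients, $\partial\omega^+/\partial\omega=\Pi[1]<1$. Take

$$\mathcal N=\{|\omega_1-\omega_1^*|\le C_0c,\ \max_k\|\beta_k-\beta_k^*\|_2\le c\}\subset\mathcal N_0,$$

with $C_0$ large and then $c$ small. For large $n$, a step from $\mathcal N$ preserves the first constraint. Almost every orbit leaves $\mathcal N$, so it must violate the second constraint. This proves (b). ∎

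*Proposition 1.* Let $S_k=\mathrm E\{\eta_kX(Y-\beta_k^TX)\}$. Population EM adds $\{\mathrm E(\eta_kXX^T)\}^{-1}S_k$ to $\beta_k$, and Algorithm 1 adds $(\omega_k^+\Sigma)^{-1}S_k$. At $\theta^*$ the two matrices agree and $S_k=0$, so the Jacobians agree.

The EM Jacobian is $I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_c\succeq\mathcal I_o$ are the complete-data and observed-data Fisher informations (Dempster et al., 1977). A null direction of $\mathcal I_o$ would satisfy

$$\sum_k\{\dot\omega_k+\omega_k(\dot\beta_k^Tx)(y-\beta_k^Tx)\}\varphi(y-\beta_k^Tx)=0\quad\text{for all }x,y.$$

For almost every $x$ the means $\beta_k^Tx$ are distinct, so all the coefficients vanish. Hence $\mathcal I_o$ is positive definite, and the eigenvalues of the Jacobian lie in $[0,1)$.

Steps 1–3 then apply to Algorithm 1 with the pseudo-responses

$$\widetilde Y_{ik}=X_i^T\widehat\beta_k^{(t)}+\widehat\eta_{ik}(Y_i-X_i^T\widehat\beta_k^{(t)})/\widehat\omega_k^{(t+1)}.\qquad∎$$
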